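# The Error of the Erlang-C Formula under General Service Times in Many-Server Limiting Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares the steady-state probability of delay in the $M/G/N$ queue with the Erlang-C formula as the offered load grows. Suppose that the safety staffing is of larger order than the square root of the load. For every fixed service distribution with finite mean, we show that the ratio of the two tends to one. To all polynomial orders in the scaled safety staffing, it depends only on the mean and on the distribution near zero. For a density that is smooth near zero, we obtain the leading term of the relative error from the first derivative at zero in which it differs from the exponential density.

## 1. Introduction

Queues with many parallel servers are the usual tool for sizing call centers, hospital units and communication links. In the $M/G/N$ queue, Poisson arrivals of rate $\lambda$ are served first-come-first-served (FCFS) by $N$ servers. Service times are independent, with distribution $G$ and mean $1/\mu$, and the offered load is $\rho=\lambda/\mu$.

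For $\rho<N$, let $P_G(N,\rho)$ be the steady-state probability of delay. For exponential $G$, it equals the Erlang-C formula
$$
C(N,\rho)=\frac{\rho^N}{N!}\left(\Big(1-\frac\rho N\Big)\sum_{i=0}^{N-1}\frac{\rho^i}{i!}+\frac{\rho^N}{N!}\right)^{-1}.\tag{1}
$$
Halfin and Whitt [9] found the limit of (1) under square-root safety staffing, known as the Quality-and-Efficiency-Driven (QED) regime. Gopalakrishnan and Zhong [8, Theorem 1] give the limit in five regimes. In the three stable ones, where $N-\rho$ belongs to $o(\sqrt\lambda)$, $\Theta(\sqrt\lambda)$ or $\omega(\sqrt\lambda)$, it is respectively $1$, a number in $(0,1)$, or $0$. Finer expansions and bounds for Erlang's formulas appear in [10, 11].

In practice, (1) is also used when service is not exponential [16]. Burman and Smith [5] justified this for phase-type service, with $N$ fixed and $\rho\to0$. In the QED regime, steady-state limits are known for several classes of $G$, and they depend on $G$ [1, 6, 12]. For larger safety staffing, Goldberg [7] and Li and Goldberg [14] bound the probability of delay from above, assuming more than two moments. Puhalskii [15] obtains logarithmic asymptotics at the moderate deviation scale. These bounds and asymptotics do not determine $P_G$ up to a factor $1+o(1)$.

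In this paper, we extend the three stable cases of [8, Theorem 1] to every service distribution with finite mean. Our main contribution concerns $N-\rho\in\omega(\sqrt\lambda)$, a range that runs from critically loaded systems to systems with vanishing utilization. There we replace the limit $0$ by three statements.

1. The ratio $P_G/C$ tends to one, at a rate controlled by the probability of a very short service time.
2. Changing $G$ away from zero, with its mean fixed, does not affect this ratio at any polynomial order in $\sqrt N/(N-\rho)$.
3. If $G$ has a smooth density near zero, with a finite order of contact with the exponential density, then $P_G/C-1$ has an explicit leading term.

We know of no counterpart to the last two statements in the literature. In the QED regime we give only elementary bounds. The two understaffed cases of [8] have no steady state, and we do not alter them.

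**Notation.** The symbols $o,O,\omega,\Theta$ refer to $\lambda\to\infty$. We write $\Phi^c$ for the standard normal tail, $\Pi(x)$ for a Poisson variable with mean $x$, and $\mathbb E[Y;A]$ for $\mathbb E[Y\mathbf 1_A]$. The letter $K$ denotes constants that do not depend on $\lambda$.

## 2. Main Result

We let $\lambda\to\infty$ with $G$ fixed, and with an integer $N=N^\lambda>\rho=\lambda/\mu$. We suppress the index $\lambda$ and the arguments of $P_G$ and $C$. For integers $m\ge0$, define
$$
\beta=\frac{N-\rho}{\sqrt N},\qquad 
\kappa_m=\frac1{(N-\rho)^{2m+2}}\sum_{i=0}^m\binom{m+1}{i}\binom{m+1}{i+1}N^i\rho^{m+1-i}.\tag{2}
$$
Thus $\kappa_m$ lies between positive constant multiples of $(\rho/N)\beta^{-2m-2}$.

**Theorem 1.** *Let $G$ be any distribution on $(0,\infty)$ with mean $1/\mu$.*

*(a) If $N-\rho\in o(\sqrt\lambda)$, then $1-P_G=O\big(\beta\sqrt{\log(1/\beta)}\big)$, and $P_G/C\to1$.*

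*(b) If $N-\rho\in\Theta(\sqrt\lambda)$, with $\beta\to\beta_0\in(0,\infty)$, then every limit point of $P_G$ lies in $[\Phi^c(\beta_0),(1+\beta_0^2)^{-1}]$.*

*(c) If $N-\rho\in\omega(\sqrt\lambda)$, so that $\beta\to\infty$, then the following hold.*

*(i) For every $\varepsilon\in(0,1)$,*
$$
\frac{P_G}{C}=1+O\big(G(\beta^{\varepsilon-2}/\mu)+\beta^{-2}\big)\longrightarrow1 .
$$

*(ii) If $\hat G$ has mean $1/\mu$ and coincides with $G$ on $[0,s_0]$ for some $s_0>0$, then $P_G/P_{\hat G}=1+O(\beta^{-n})$ for every $n$.*

*(iii) Suppose that $G$ has a density $g\in C^{m+1}[0,s_0]$ on some interval $[0,s_0]$. Put $d_j=g^{(j)}(0)/\mu^{j+1}-(-1)^j$. If $d_j=0$ for all $j<m$, then*
$$
\frac{P_G}{C}=1+\big(d_m+o(1)\big)\kappa_m .
$$

The proof is given in Section 4.

## 3. Implications of Theorem 1

For a density that is continuously differentiable near zero, part (c)(iii) with $m=0$ gives
$$
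\frac{P_G}{C}=1+\Big(\frac{g(0)}\mu-1+o(1)\Big)\frac{\rho}{(N-\rho)^2}.
$$
In this regime, the Erlang-C formula therefore eventually overestimates the probability of delay for deterministic and lognormal service, where $g(0)=0$. It underestimates it for hyperexponential service, where $g(0)>\mu$. The variance plays no role and may be infinite. If $g(0)=\mu$ and $g\in C^2[0,s_0]$, the relative error is instead $(d_1+o(1))\,2\rho(N+\rho)/(N-\rho)^4$.

A diagonal argument shows that, when $d_0\ne0$, the ratio does not tend to one in the QED regime for any sufficiently large $\beta_0$. That regime is therefore a real exception.

Next, consider staffing to a target $\alpha^\lambda\in(0,1)$. Let $N_G$ and $N_C$ be the least integers above $\rho$ with $P_G\le\alpha^\lambda$ and $C\le\alpha^\lambda$, respectively.

**Proposition 1 (Staffing Error).** *Suppose that $G$ has a density $g\in C^1[0,s_0]$ on some interval $[0,s_0]$.*

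*(a) If $N_C-\rho\in\omega(\lambda^{2/3})$, then $|N_G-N_C|\le1$ for all large $\lambda$.*

*(b) If $N_C-\rho\in\omega(\sqrt\lambda)\cap o(\lambda^{2/3})$, then $N_G-N_C=(d_0+o(1))\,\rho^2/(N_C-\rho)^3$.*

Finally, the convergence in part (c) is not uniform over all service distributions.

**Proposition 2 (Lack of Uniformity).** *There are staffing levels with $N-\rho\in\omega(\sqrt\lambda)$, and distributions $G^\lambda$ with mean $1/\mu$, such that $\liminf P_{G^\lambda}/C\ge2$.*

Both propositions are proved in Appendix B.

## 4. Proof of Theorem 1

Take $\mu=1$, and put
$$
\delta=N-\rho,\quad r=\frac\rho N,\quad \theta=\log\frac N\rho,\quad T=\mathbb P(\Pi(\rho)\ge N),\quad R(u)=\rho\int_0^u\bar G(s)\,ds,
$$
where $\bar G=1-G$. Note that $1-r\le\theta\le\delta/\rho$.

We first cap the waiting times and use conservation of work to show that this hardly changes the probability of delay. The capped system is insensitive to the tail of $G$. We can therefore make that tail exponential and compare balance equations with those of the $M/M/N$ queue. This last step follows the generator comparison method; see [4].

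**Capped systems.** Customers are the points $(t_i,S_i)$ of a Poisson process with intensity $\rho\,dt\,dG(s)$. We repeatedly use the Mecke formula [13, Theorem 4.1]: the expectation of a sum over the points equals the integral, against the intensity, of the expected summand for one added point.

Customer $i$ waits $W(t_i)$ and leaves at time $t_i+W(t_i)+S_i$. For $t\le t'$, let $X(t,t')$ count the customers who arrive before $t$ and leave after $t'$, and let $Q(t)=X(t,t)$. Given a cap $w\in[0,\infty]$, waiting times are defined recursively by
$$
W(t)>v\iff v<w\ \text{ and }\ X(t,t+v)\ge N\qquad(v\ge0).\tag{3}
$$
The case $w=0$ is the $M/G/\infty$ queue, denoted by $X^0,Q^0$. The case $w=\infty$ is the FCFS queue, denoted by $Q^\infty$. An omitted time argument means time $0$. Thus $P_G=\mathbb P(Q^\infty\ge N)$, and $X^0(-v,0)$ is Poisson with mean $\rho-R(v)$.

The stationary FCFS queue is empty at arbitrarily early times [2, Chapter XII]. Starting (3) at such a time gives a stationary system for each $w$. By induction over arrivals, waiting times cannot decrease when $w$ increases or a customer is added.

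Suppose that the customers arriving after $t_0\ge-\infty$ obey (3). Such a customer is waiting at $t$ exactly when it arrived in $(t-w,t)$ and at least $N$ earlier customers are still present. The number of them waiting is therefore
$$
(Q(t)-N)^+-\big(X(\max\{t_0,t-w\},t)-N\big)^+.\tag{4}
$$
Hence the number in service is $B=\min(Q,N)+(X(-w,0)-N)^+$. Little's law gives $\mathbb EB=\rho$, so
$$
\mathbb E(N-Q)^+=\delta+\ell,\qquad \ell:=\mathbb E(X(-w,0)-N)^+,\tag{5}
$$
with $\ell=0$ when $w=\infty$.

We also need an inequality of Stein–Chen type [3]. Suppose that adding any customer with $t_i<0<t_i+S_i$ preserves an event $F$ and raises an integer variable $Y$ by at least one. The Mecke formula gives $\mathbb E[Q^0;F,Y\ge k]\ge\rho\,\mathbb P(F,Y\ge k-1)$. Therefore
$$
\rho\,\mathbb P(F,Y=k-1)\le\mathbb E[Q^0-\rho;F,Y\ge k]\le\delta\,\mathbb P(F,Y\ge k)+\delta T/\beta^2.\tag{6}
$$
The last step uses $Q^0-\rho\le\delta+(Q^0-N)^+$ and Lemma 4(a) in Appendix A.

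**Auxiliary lemmas.** Part (c) rests on three lemmas, which are proved at the end of this section. In all three, $\beta\to\infty$, $\varepsilon\in(0,1)$ is fixed, and
$$
M=\beta^{\varepsilon/3},\qquad w=M/\delta,\qquad L=M^3/\beta^2=\beta^{\varepsilon-2}\ge w .
$$
The distribution $G$ may depend on $\lambda$, provided that it has mean $1$ and $\gamma:=G(L)\to0$. We write $O(\beta^{-\infty})$ for a quantity that is $O(\beta^{-n})$ for every $n$. For $\rho,\beta\ge1$ we have $r\ge1/(4\beta^2)$, because $r<1/2$ implies $\beta^2>N/4$.

Put $D=\theta(Q-Q^0)$ and $A_t=\{\theta(N-Q^0(t))\le2M^2\}$.

**Lemma 1.**

*(a) Both $\delta\,\mathbb EW$ and $\mathbb P(\theta(N-Q)\le2)$ are $O(T)$.*

*(b) Each of $\theta\ell$, $\mathbb P(D>M^2)$ and $\sup_{s\ge L}\mathbb P(Q(-s)\ge N,A_0)$ is $O(\beta^{-\infty})T$.*

*(c) $\mathbb E[D;A_0]=\big(O(\gamma)+O(\beta^{-\infty})\big)T$.*

In the *local system*, customers arriving before $-L$ do not wait, and later customers obey (3). Its population satisfies $Q^0\le Q^{\rm loc}\le Q\le Q^\infty$.

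**Lemma 2.** *Both $\mathbb P(Q^{\rm loc}\ge N)$ and $\mathbb P(Q\ge N)$ equal $P_G+O(\beta^{-\infty})T$.*

For the third lemma, define
$$
\chi(k)=\frac{C\,\mathbb P(\Pi(\rho)\le k)}{\rho\,\mathbb P(\Pi(\rho)=k)}\quad(0\le k\le N-1),\qquad \chi(k)=\chi_*:=\frac{1-C}\delta\quad(k\ge N-1).
$$
The two definitions agree at $N-1$ by (1). With $\chi(-1)=0$, substitution gives
$$
\rho\chi(k)-\min(k,N)\chi(k-1)=C-\mathbf 1\{k\ge N\}.\tag{7}
$$
The first expression for $\chi$ equals $(C/\rho)\sum_{l\ge0}\binom kl\,l!\,\rho^{-l}$. It is increasing and convex in $k$, and at $k=N$ it takes the value $\chi_*+1/\rho$. Hence the increments of $\chi$ lie between $0$ and $\min(1/\rho,1/\delta)\le2/N$.

Let $Z$ be a random walk started at $0$ that jumps up by one at rate $\rho$ and down by one at rate $N$. Let $J$ be independent of $Z$, with $\mathbb P(J=j)=(1-r)^2jr^{j-1}$ for $j\ge1$. Put $\sigma=\sup\{t:J+Z_t\ge0\}$.

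**Lemma 3.**

*(a) If $\varepsilon\le1/4$ and $G(2L)=O(L)$, then, uniformly for $0\le a\le L$,*
$$
\rho\int_0^w\mathbb E[\chi(Q(v+a));W>v]\,dv=\frac{T\rho}{\delta^2}\Big(\mathbb P(\sigma>a)+O(\beta^{-1/2})\Big).
$$

*(b) For every $m\ge0$, $(\rho/\delta^2)\,\mathbb E\sigma^m/m!=\kappa_m$. In particular, $\mathbb E\sigma^m=O(\beta^{-2m})$.*

We now treat the three regimes in turn.

**When $N-\rho\in o(\sqrt\lambda)$.** Put $I=(N-Q^\infty)^+$ and $V=\rho-Q^0$. Then $\mathbb EI=\delta$, $\mathbb EV=0$ and $I\le(\delta+V)^+$. The first inequality in (6), with $Y=Q^\infty$, gives $\rho\,\mathbb P(Q^\infty=k-1)\le\mathbb E[V;Q^\infty<k]$. Sum over $1\le k\le N$ and use the Poisson bound $\mathbb P(V>x)\le e^{-x^2/(2\rho)}$. For $y\ge\delta$, this yields
$$
\rho(1-P_G)\le\mathbb E[VI]\le y\delta+\mathbb E[(V-y)^+(\delta+V)]\le y\delta+2\rho e^{-y^2/(2\rho)}.
$$
Take $y=\sqrt{2\rho\log(1/\beta)}$. The resulting bound also applies to $C$, which is the exponential case. This proves (a).

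**When $N-\rho\in\Theta(\sqrt\lambda)$.** We have $P_G\ge T\to\Phi^c(\beta_0)$. By the Cauchy–Schwarz inequality, $\delta^2=(\mathbb EI)^2\le(1-P_G)(\delta^2+\rho)$. This proves (b).

**When $N-\rho\in\omega(\sqrt\lambda)$.**

*Part (i).* In any of our systems, call customer $i$ *late* if $t_i+S_i\le0$ and $i$ is still present at time $0$. In the local system, let $Y_t$ be $Q^0$ plus the number of late customers who arrived before $t$. On the event $Q^0<N\le Q^{\rm loc}$, exactly one late customer has $Y_{t_i}=N-1$. Otherwise none does. Late customers of the local system have $S_i\le L$, so the Mecke formula and (6) give
$$
\begin{aligned}
\mathbb P(Q^{\rm loc}\ge N)-T&=\rho\int_{(0,L]}\int_0^w\mathbb P\big(W^{\rm loc}(-s-v)>v,\ Y_{-s-v}=N-1\big)\,dv\,dG(s)\\
&\le\gamma\,\big(\delta\,\mathbb EW+MT/\beta^2\big).
\end{aligned}
$$
This is $O(\gamma)T$ by Lemma 1(a). Lemmas 2 and 4(d) now give (i).

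*Part (ii).* The variable $Q^{\rm loc}$ is determined by three independent objects:

- the arrivals in $(-L,0)$, with marks $\min(S_i,L)$;
- the departures in $(-L,0)$ of earlier customers, which form a Poisson process of rate $\rho\bar G(t+L)$;
- the number of earlier customers who stay beyond $0$, which is Poisson with mean $\rho-R(L)$.

Its law therefore depends only on the restriction of $G$ to $[0,L]$. By Lemma 2,
$$
P_G-P_{\hat G}=O(\beta^{-\infty})T\tag{8}
$$
whenever $\hat G$, which may depend on $\lambda$, has mean $1$ and coincides with $G$ on $[0,L]$. Since $P_{\hat G}\ge T$, (ii) follows.

*Part (iii).* Take $\varepsilon=1/(4m+4)$. Since $r\ge1/(4\beta^2)$, any term $O(\beta^{-\infty})$ is $o(\kappa_m)$. By (8), we may replace $\bar G(s)$ for $s\ge L$ by $\bar G(L)e^{-c(s-L)}$, where
$$
c=\frac{\bar G(L)}{1-\int_0^L\bar G(s)\,ds}=1+O(L^{m+1}).
$$
This choice of $c$ preserves the mean, and the estimate follows from $\bar G(s)=e^{-s}+O(s^{m+1})$. From now on, $G$ and $g$ refer to the modified distribution. It satisfies $G(2L)=O(L)$.

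Let $\nu=g-c\bar G$ on $[0,\infty)$, taken right-continuous and extended by zero to the left. It vanishes outside $[0,L)$ and has integral $1-c$. On $[0,L)$, Taylor's theorem gives
$$
\nu(a)=d_m\,a^m/m!+O(L^{m+1}).\tag{9}
$$
On the same interval, $\nu'=g'+cg=O(L^{m-1})$. The measure $d\nu$, including its atoms at $0$ and $L$, thus has total variation $O(L^m)$.

Add to the capped system a customer who arrives at time $0$ and never leaves. Let $Q^+(t)$ count the other customers, and put $h(a)=\mathbb E\chi(Q^+(W+a))$. Jumps of $Q$ from $k$ to $k+1$ and from $k+1$ to $k$ occur at the same rate. The Mecke formula, applied to these jumps and then to the customers in service, gives
$$
\mathbb E\chi(Q)=\int_0^\infty h(a)g(a)\,da,\qquad \mathbb E[B\chi(Q-1)]=\rho\int_0^\infty h(a)\bar G(a)\,da .
$$
By (7), $\mathbb E[\rho\chi(Q)-B\chi(Q-1)]=C-\mathbb P(Q\ge N)-\chi_*\ell$. Combining these three equations, we obtain the exact identity
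$$
c\,\big(\mathbb P(Q\ge N)-C+\chi_*\ell\big)=\rho\int_0^L\big(\mathbb E\chi(Q)-h(a)\big)\nu(a)\,da.\tag{10}
$$

We next remove the added customer. Let $x(t)=Q^+(t)-Q(t)\ge0$. Let $z(t)$ count the other customers who are waiting at $t$ only because of the addition. By (4),
$$
z(t)\le(Q^+(t)+1-N)^+-(Q(t)-N)^+\le x(t)+\mathbf 1\{Q(t)\ge N\}.
$$
A customer's service time is independent of its waiting times in both systems, so $\mathbb Ex(t)=\int_0^t\mathbb Ez(t-s)\,dG(s)$. Since $G(2L)=O(L)$, Lemma 1(a) gives $\sup_{t\le2L}\mathbb Ex(t)=O(L)T$. Replacing $Q^+$ by $Q$ therefore changes the right side of (10) by at most
$$
\frac{2\rho}N\,\sup|\nu|\int_0^{2L}\mathbb Ex(t)\,dt=O(rL^{m+2})T=o(\kappa_m)T.
$$

After this replacement, stationarity and Fubini's theorem turn the right side of (10) into
$$
\rho\,\mathbb E\int\chi(Q(u))\big(\nu(u)-\nu(u-W)\big)\,du=\int_{[0,L]}\rho\int_0^w\mathbb E[\chi(Q(v+a));W>v]\,dv\,d\nu(a).
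$$
By Lemma 3(a), and since $\sigma$ has no atoms, this equals $(T\rho/\delta^2)\big(\mathbb E\nu(\sigma)+O(\beta^{-1/2}L^m)\big)$.

The quantities $\beta^{-1/2}L^m$, $L^{m+1}$ and $\mathbb E[\sigma^m;\sigma\ge L]\le\mathbb E\sigma^{m+1}/L$ are all $o(\beta^{-2m})$. By (9) and Lemma 3(b), the right side of (10) is thus $(d_m+o(1))\kappa_mT$.

On the left side, $c\to1$, and $\chi_*\ell\le\theta\ell/\beta^2=O(\beta^{-\infty})T$. Lemma 2 and the relation $C\sim T$ complete the proof. ∎

### 4.1. Proof of Lemma 1

Let $H(t)$ be the Lebesgue measure of $\{v\ge0:W(t-v)>v\}$, and put $U(t)=\delta H(t)\le M$. Then $\mathbb EU=\delta\,\mathbb EW$. By (3), $H>v$ implies $X(-v,0)\ge N$, and hence $Q\ge N$. Fix an integer $n\ge1$ and let $f(x)=x+x^n$. We bound the moments of $D$ by those of $U$, and then conversely.

*Step 1: bounding $D$ by $U$.* The number of late customers is $\Delta=Q-Q^0$. It has all moments, since $Q$ is dominated by an infinite-server queue with service times $S_i+w$. The set of positions $(t,s)$ at which an added customer would be late has intensity measure
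$$
\Lambda=\rho\int H(-s)\,dG(s)=\frac1{e^\theta-1}\int U(-s)\,dG(s).
$$
Adding a late customer changes neither $Q^0$ nor any earlier customer. Write $\Delta^n$ as the sum, over late customers, of $(j+1)^n-j^n$, where $j$ is the number of late predecessors. For $A=A_0$ or the whole space, the Mecke formula gives
$$
\mathbb E[\Delta^n;A]\le2^n\,\mathbb E[\Lambda(1+\Delta^{n-1});A].
$$
Young's inequality then yields $\mathbb E[\Delta^n;A]\le K\,\mathbb E[\Lambda+\Lambda^n;A]$. Since $\theta^k\le k!\,(e^\theta-1)$ for all $k\ge1$, Jensen's inequality gives
$$
\mathbb E[f(D);A]\le K\int\mathbb E[f(U(-s));A]\,dG(s).\tag{11}
$$
In particular, $\mathbb ED^k=O(M^{k-1})\,\mathbb EU$ for every $k$. Markov's inequality with large $k$ gives
$$
\mathbb E[1+f(D);D>M^2]=O(\beta^{-\infty})\,\mathbb EU.\tag{12}
$$

*Step 2: congestion at two separated times.* For large $\lambda$ we have $\gamma\le1/2$, so $R(v)\ge\rho v/2$ for $v\le L$. Let $s\ge L$. The variables $Q^0(-s)$ and $Q^0(0)$ share a Poisson summand of mean $\rho-R(s)$, and each has a further independent Poisson summand of mean $R(s)$. Apply Chernoff's bound to their sum, with parameter $\theta/2$:
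$$
\mathbb P(A_{-s}\cap A_0)\le\exp\big(2M^2+\delta-N\theta-R(s)(e^{\theta/2}-1)^2\big)\le2e\beta T\,e^{2M^2-M^3/8}.
$$
The second inequality uses Lemma 4(d) and $\rho(e^{\theta/2}-1)^2=(\sqrt N-\sqrt\rho)^2\ge\beta^2/4$. Since $\{Q\ge N\}\subset A_0\cup\{D>M^2\}$, stationarity and (12) give
$$
\sup_{s\ge L}\mathbb P(Q(-s)\ge N,A_0)=O(\beta^{-\infty})(T+\mathbb EU).\tag{13}
$$
Splitting the integral in (11) at $L$, we get
$$
\mathbb E[f(D);A_0]\le K\gamma\,\mathbb Ef(U)+O(\beta^{-\infty})(T+\mathbb EU).\tag{14}
$$

*Step 3: bounding $U$ by $D$.* For $0<x\le M$, put $j=\lfloor x/(16\theta)\rfloor$. Then $j\le\delta/2$ for large $\lambda$. By Lemma 4(b) and (c),
$$
\mathbb P\big(X^0(-x/\delta,0)\ge N-j\big)\le Te^{2\theta j-x/4}\le Te^{-x/8}.\tag{15}
$$
Since $X(-v,0)\le X^0(-v,0)+\Delta$, it follows that
$$
\mathbb P(U>x)\le Te^{-x/8}+\mathbb P(16D>x,\ Q\ge N).
$$
Integrating against $f'(x)$ and using (12) and (14) gives $\mathbb Ef(U)\le KT+o(1)\,\mathbb Ef(U)$. Thus $\mathbb Ef(U)=O(T)$. By (11), every moment of $D$ is also $O(T)$.

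Part (a) follows, because $\mathbb P(\theta(N-Q)\le2)\le e^6T+\mathbb P(D>1)$ by Lemma 4(c). Equations (12)–(14) give (c) and the last two claims in (b). Finally, (15) with $x=M$ and Lemma 4(a) give
$$
\theta\ell\le\theta\,\mathbb E\big(X^0(-w,0)-N+j\big)^++\mathbb E[D;16D>M]\le2Te^{-M/8}+O(\beta^{-\infty})T.\qquad∎
$$

### 4.2. Proof of Lemma 2

For $-L\le t\le0$, let $b(t)=\mathbb E[Q(t)-Q^{\rm loc}(t);A_0]$. Every customer counted by this difference has $t_i+S_i\le0$, so adding such a customer does not affect $A_0$. We apply the Mecke formula to two groups of customers.

Those who arrive before $-L$ contribute at most
$$
\rho w\,\sup_{s\ge L}\mathbb P(Q(-s)\ge N,A_0)=O(\beta^{-\infty})T/\theta .
$$
Those who arrive after $-L$ contribute
$$
\int_{(0,t+L]}\Big[\rho\int_{-L}^{t-s}\mathbb P\big(u+W^{\rm loc}(u)\le t-s<u+W(u),\ A_0\big)\,du\Big]dG(s).
$$
Adding any customer preserves $A_0$. The bracket is therefore at most the expectation, on $A_0$, of the number of arrivals after $-L$ who are waiting at $t-s$ in the capped system but not in the local one. By (4), this is at most $b(t-s)$. Hence $\sup b\le O(\beta^{-\infty})T/\theta+\gamma\sup b$, and so $\theta b(0)=O(\beta^{-\infty})T$.

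Fix $n\ge1$ and put $y=\lfloor\beta^{-n}/\theta\rfloor$. By (5) and Markov's inequality,
$$
\mathbb P(Q^\infty\ge N,\ Q<N-y)\le\frac{\ell}{y+1},
$$
$$
\mathbb P(Q\ge N-y,\ Q^{\rm loc}<N-2y)\le\mathbb P(D>M^2)+\frac{b(0)}{y+1}.
$$
Both bounds are $O(\beta^{-\infty})T$ by Lemma 1(b).

By (6) with $Y=Q^{\rm loc}$ and Lemma 1(a), $\mathbb P(N-2y\le Q^{\rm loc}<N)=O(y\delta/\rho)T$. This is $O(\beta^{-n})T$, because $y\ge1$ forces $\theta\le1$ and hence $\delta/\rho\le2\theta$.

Adding the three estimates gives $\mathbb P(Q^{\rm loc}<N\le Q^\infty)=O(\beta^{-n})T$, and $n$ was arbitrary. ∎

### 4.3. Proof of Lemma 3

**Proof of (a).** Put $\eta=\beta^{\varepsilon-1}$, $i_0=\lceil M/(1-r)\rceil$ and $\varphi(k)=r^{(N-1-k)^+}$. The function $\varphi$ is Lipschitz with constant $1-r\le\theta$. We have $L\le\eta^2$, and both $ML$ and $i_0^2/N$ are $O(\eta)$.

For $k=N-1-i$ with $0\le i\le i_0$,
$$
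\delta\chi(k)=(1-C)\,\frac{\mathbb P(\Pi(\rho)\le k)}{\mathbb P(\Pi(\rho)\le N-1)}\prod_{l=1}^i\frac\rho{N-l}=r^i\,(1+O(\eta)).
$$
Here the first two factors are $1-O(\beta^{-2})$, by Chebyshev's inequality and Lemma 4(d). For $i>i_0$, both $\delta\chi(k)$ and $\varphi(k)$ are $O(e^{-M})$ by monotonicity. Thus $\sup_k|\delta\chi(k)-\varphi(k)|=O(\eta)$.

Fix $v<w$. Let $u=v+a$ and $F=\{X^0(0,v)\ge N\}\subset\{W>v\}$. With $y=\lfloor\eta/\theta\rfloor\le\delta$, stationarity gives
$$
\mathbb P(\{W>v\}\setminus F)\le\mathbb P\big(N-y\le\Pi(\rho-R(v))<N\big)+\mathbb P(D>\eta,\ Q\ge N).
$$
The first term can only increase if the Poisson mean is raised to $\rho$, so it is $O(\eta)T$ by Lemma 4(c). The second is $O(L/\eta)T=O(\eta)T$ by Lemma 1(b) and (c). The same lemma gives
$$
\mathbb E[\varphi(Q(u))-\varphi(Q^0(u));F]\le\mathbb E[D;A_0]+\mathbb P(D>M^2)+e^{\theta-M^2}T=O(\eta)T.
$$
Consequently,
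$$
\delta\,\mathbb E[\chi(Q(u));W>v]=\mathbb E[\varphi(Q^0(u));F]+O(\eta)T.\tag{16}
$$

Put $v'=R(v)/\rho=v(1+O(L))$ and $a'=(R(u)-R(v))/\rho=a(1+O(L))$. The variable $X^0(0,v)$ is Poisson with mean $\rho(1-v')$. Since $(1-v')^{N+i}e^{\rho v'}=\exp(-\delta v'+O(M^2/\beta^2))$ for $0\le i\le i_0$, Lemma 4(d) gives, for these $i$,
$$
\mathbb P(X^0(0,v)=N+i)=T(1-r)\,r^ie^{-\delta v}\,(1+O(\eta)).
$$
On either side, the terms with $i>i_0$ sum to $O(e^{-M})T$.

Given $X^0(0,v)=N+i$, the variable $Q^0(u)$ is distributed as
$$
N+i-\mathrm{Bin}\big(N+i,\ a'/(1-v')\big)+\Pi(\rho v'+\rho a'),
$$
with independent terms. We make three replacements, each of which changes the expectation of $\varphi$ by $O(\eta)$.

- Replace the binomial by a Poisson variable with the same mean. The total variation distance is at most the success probability [3], which is $O(L)$.
- Change that mean to $Na'$. The change is $O(ML/(1-r))$. The variable is now $N+i+\Pi(\rho v')+Z_{a'}$.
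- Replace $v',a'$ by $v,a$. This costs at most $(1-r)\big(\rho(v-v')+\mathbb E|Z_{a-a'}|\big)=O(ML+\beta^2L^2+\beta L)$.

The right side of (16) therefore equals
$$
T(1-r)\,e^{-\delta v}\sum_{i\ge0}r^i\,\mathbb E\varphi\big(N+i+\Pi(\rho v)+Z_a\big)+O(\eta)T.
$$
Multiply by $\rho$ and integrate over $0<v<w$. The error term contributes $O(M\eta)T\rho/\delta$, and $M\eta\le\beta^{-1/2}$. Extending the integral of the main term to infinity costs at most $e^{-M}T\rho/\delta$.

Now $\rho\int_0^\infty e^{-\delta v}\,\mathbb P(\Pi(\rho v)=l)\,dv=r^{l+1}$. Grouping terms by $j=i+l+1$, the main term becomes
$$
T(1-r)\sum_{j\ge1}jr^j\,\mathbb E\varphi(N-1+j+Z_a)=\frac{T\rho}\delta\,\mathbb P(\sigma>a).
$$
The equality holds because the walk reaches $0$ from $-i$ with probability $r^i$. Dividing by $\delta$ proves (a).

**Proof of (b).** For $s$ near zero, let $\psi(s)$ be the moment generating function of the time $Z$ takes to reach $-1$. Conditioning on the first jump gives
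$$
(N+\rho-s)\psi=N+\rho\psi^2,\qquad\text{and so}\qquad \frac{\psi'}{\psi}=\frac1{N+\rho-s-2\rho\psi}.
$$
By reflection, the passage time from $-1$ to $0$ has the defective transform $r\psi$. The transform $\zeta$ of the last exit time from $0$ therefore satisfies $(N+\rho-s)\zeta=\delta+2\rho\psi\zeta$. That is, $\zeta=\delta\psi'/\psi$. Hence
$$
\mathbb Ee^{s\sigma}=\zeta\,\mathbb E\psi^J=\frac{\delta^3\psi'}{(N-\rho\psi)^2}=\frac{\delta^2}\rho\,\Psi'(s),\qquad\text{where }\Psi=\frac\delta{N-\rho\psi}-1 .
$$
In terms of $\Psi$, the equation for $\psi$ reads $\Psi=s\,\delta^{-2}(1+\Psi)(\rho+N\Psi)$. By Lagrange inversion, the coefficient of $s^m$ in $\Psi'$ equals the coefficient of $x^m$ in $\delta^{-2m-2}(1+x)^{m+1}(\rho+Nx)^{m+1}$. This is $\kappa_m$. (The same Narayana polynomials are familiar from the moments of the $M/M/1$ busy period.) ∎

## Appendix A. Properties of the Poisson Distribution

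Write $p(x;k)=\mathbb P(\Pi(x)=k)$ and $T(x;k)=\mathbb P(\Pi(x)\ge k)$, so that $T=T(\rho;N)$.

**Lemma 4.** *Let $k>x>0$, with $k$ an integer. In (c) and (d), assume $\beta\ge1$.*

*(a) $\mathbb E(\Pi(x)-k)^+\le T(x;k)\,x/(k-x)$.*

*(b) $T(x-y;k)\le T(x;k)\,e^{-y(k-x)/x}$ for $0\le y<x$.*

*(c) $T(\rho;N-j)\le e^{2\theta j}T$ for integers $j\ge0$.*

*(d) Both $C$ and $p(\rho;N)/(1-r)$ lie in $[T,(1+\beta^{-2})T]$. Moreover, $e^{\delta-N\theta}\le2e\beta T$.*

*Proof.* For $i\ge k$ we have $p(x;i)\le(x/k)\,p(x;i-1)$. Summing geometric series gives (a), and also $T(x;k)\le p(x;k-1)\,x/(k-x)$. Since $\partial_xT(x;k)=p(x;k-1)$, we get $\partial_x\log T(x;k)\ge(k-x)/x$. This gives (b).

For $1\le i\le N$, part (a) gives
$$
\frac{T(\rho;i-1)}{T(\rho;i)}=\frac{\mathbb E[\Pi(\rho)\mid\Pi(\rho)\ge i]}\rho\le\frac{N+\rho/\delta}\rho\le\frac{N+\delta}\rho\le e^{2\theta},
$$
which proves (c).

For (d), let $u=\mathbb E(\Pi(\rho)-N)^+/\delta\le T/\beta^2$. Direct summation gives $p(\rho;N)/(1-r)=T+u$, and then (1) gives $C=(T+u)/(1+u)$. Finally, $N!\le e\sqrt N(N/e)^N$ yields $e^{\delta-N\theta}\le e\sqrt N\,p(\rho;N)\le2e\beta T$. ∎

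## Appendix B. Proofs from Section 3

### B.1. Proof of Proposition 1

Evaluate $\delta$ and $\theta$ at $N=N_C$, and consider integers $n=N_C+o(\delta)$. By (1), the odds of delay are
$$
\frac{C(n,\rho)}{1-C(n,\rho)}=\frac{\rho\,p(\rho;n-1)}{(n-\rho)\,\mathbb P(\Pi(\rho)\le n-1)}.
$$
Adding one server lowers their logarithm by $\log(n/\rho)+O(1/\delta)+O(p(\rho;n))=(1+o(1))\theta$. By Theorem 1(c)(iii), the log-odds of $P_G(n,\rho)$ exceed those of $C(n,\rho)$ by $(d_0+o(1))\rho/\delta^2$.

Put $x=\rho/(\delta^2\theta)\le\rho N_C/\delta^3=o(\delta)$. By induction in (3), $P_G(n,\rho)$ is nonincreasing in $n$. Since $C(N_C,\rho)\le\alpha^\lambda<C(N_C-1,\rho)$, the integer $N_G-N_C$ is within $1$ of $(d_0+o(1))x$. In case (a), $x\to0$. In case (b), $x\sim\rho^2/\delta^3\to\infty$. ∎

### B.2. Proof of Proposition 2

Fix $N$, $\rho<N$ and an integer $n$. Take $n$ customer classes, each with load $\rho/n$, where class $k$ has service time $h^k$. A change of time unit makes the mean service time $1/\mu$ without changing $P_G$. The numbers $V_k$ of class-$k$ customers with $t_i<0<t_i+S_i$ are independent and Poisson with mean $\rho/n$.

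Fix $1\le k<n$. Put $z=V_{k+1}+\dots+V_n$ and $\tau=h^{k+1/2}$, and let $h\to\infty$. With probability tending to one, no customer of a class above $k$ arrives in $(-\tau,0)$. Suppose that this holds and that $Q^\infty<N$. By FCFS, the customers arriving in $(-\tau,0)$ then use at most $N-z$ servers, and fewer than $N$ of them are unfinished at time $0$. Their total work is therefore at most $(N-z)\tau+Nh^k$.

By Chebyshev's inequality, this work divided by $\tau$ tends to $k\rho/n$ in probability. Hence $\mathbb P(Q^\infty<N,\ z+k\rho/n>N)\to0$. For $k=0$ this event is empty. Take the union over $k$, and then let $n\to\infty$ along powers of two. With $\Pi$ now a unit-rate Poisson process, we obtain
$$
\sup_GP_G(N,\rho)\ge\mathbb P\Big(\sup_{0\le t\le\rho}(\Pi(t)-t)>N-\rho\Big).
$$
If $\beta\to\beta_0\in(0,\infty)$, the right side tends to $2\Phi^c(\beta_0)$, by Donsker's theorem and the reflection principle. For $\beta_0>1$, Lemma 4(d) gives $\limsup C\le(1+\beta_0^{-2})\Phi^c(\beta_0)$. Letting $\beta_0$ increase slowly enough with $\lambda$ proves the claim. ∎
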